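# How many regression solves does class-specific kernel spectral regression need?

Claude

*Autonomous unpublished manuscript*

## Abstract

Class-specific kernel spectral regression replaces a trace-ratio problem by least-squares fits of targets built from the labels. Li and Wu (2022) found the optimal targets in closed form and accelerated the fits. With a reduced kernel matrix, however, an optimal target need not have an optimal fit. We determine how much better targets can gain in the worst case, even when each target depends on all earlier fits.

Let $N+1$ be the number of client samples, $M$ the rank of the centered reduced kernel matrix, and $d$ the dimension of the whitened embedding. Assume that there are more than $M$ impostors, that $M\ge 2N\ge16$, and that $d\le N/4$. First, reaching a trace ratio $J\ge M/N$ with probability $2/3$ takes $\Theta(\min\{N,\,d\sqrt{JN/M}\})$ solves. Second, for $d=1$ and every $q\le N-4$, the best ratio that $q$ solves can guarantee is $\Theta(q^2M/(N-q))$. Third, for $q\ge pd$ solves in $p$ batches with $pq=o(N)$, we find the best ratio up to a factor $1+o(1)$. The main tool is a conservation law: under a suitable random instance, a natural measure of progress has the same expectation for every adaptive method.

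**Keywords** Face verification · Class-specific kernel spectral regression · Trace-ratio problem · Multiple right-hand sides · Query lower bound

## 1 Introduction

Class-specific discriminant analysis seeks an embedding in which one client class is compact and the impostors lie far from its mean (Goudelis et al., 2007). Spectral regression first solves this problem for unconstrained target vectors, and then fits those targets by least squares. The approximate method of Iosifidis and Gabbouj (2016) performs the fit with a reduced kernel matrix. Li and Wu (2022) corrected its eigenanalysis step and showed that the centered vectors that are constant on the clients are optimal targets. They also gave two randomized solvers for the regression with multiple right-hand sides.

With a full nonsingular kernel matrix, the fits reproduce the targets and the two-step scheme is exact. For ordinary discriminant analysis, fitting the class indicators suffices even with a reduced basis (Hastie et al., 1994). It is therefore natural to ask whether some choice of targets does the same for the class-specific criterion.

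This is a question of query complexity, and the closest earlier results concern matrix–vector products. Nemirovsky (1992) treated deterministic methods for linear equations. For randomized eigenspace computation, Simchowitz et al. (2018) obtained tight bounds when the dimension is polynomially large in the other parameters. Chewi et al. (2023) reduced adaptive methods to block Krylov methods, and Bakshi and Narayanan (2023) applied this reduction to low-rank approximation. The reduction needs the number of queries to be below the square root of the dimension. Braverman et al. (2020) reached a linear number of queries, for the smallest eigenvalue of a square Wishart matrix.

Our problem differs in that a constant fraction of the space consists of exact solutions. We know of no earlier bound for this situation that is tight in both the accuracy and the number of vectors sought, up to a linear number of queries.

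There are three contributions. Throughout, there are more than $M$ impostors.

First, we prove an exact conservation law for adaptive solves (Theorem 3.3). It implies that, for $M\ge N$ and $d\le q\le N-d$, every method with $q$ solves has an instance on which its trace ratio $\mathscr T$ satisfies

$$
\mathbb P\{\mathscr T\ge J\}\le \frac{9q}{d}\sqrt{\frac{M-q}{(N-q)J}}+\frac1{N-q}.
$$

The instances are realized by Gaussian kernels on unit vectors with the mean-distance bandwidth, using reference vectors outside the training set.

Second, for $M\ge2N\ge16$ and $d\le N/4$, we give methods that match the resulting number of solves up to absolute constants (Corollary 5.3). In particular, $d$ discriminant directions cost $d$ times as much as one, until the cost reaches that of an exact solution.

Third, we determine the asymptotically exact value of $p$ batches when $q\ge pd$, $pq=o(N)$ and $q=o(M-N)$ (Theorem 6.1). The case $p=1$ covers all targets built from the labels alone. In that case a Gaussian choice among the targets of Li and Wu is asymptotically optimal.

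Section 2 fixes the model. Section 3 proves the conservation law, and Sect. 4 derives the lower bound. Section 5 gives the matching methods, Sect. 6 treats batches, and Sect. 7 concludes. Table 1 collects the notation.

**Table 1** Notation

| Notation | Description |
|---|---|
| $n_1,\ n_2,\ n$ | Numbers of clients, impostors and training samples |
| $\mathcal V$ | Span of the centered columns of $\widetilde K^T$ |
| $N,\ M,\ k$ | $n_1-1$, $\dim\mathcal V$ and $M-N$ |
| $d,\ q,\ p$ | Embedding dimension, number of solves, number of batches |
| $N',\ M',\ D'$ | $N-q$, $M-q$ and $N'+M'$ |
| $\Pi_{\mathcal S}$ | Orthogonal projector onto a subspace $\mathcal S$ |
| $B_{\mathcal S}$ | Compression of a symmetric matrix $B$ to $\mathcal S$ |
| $U_j$ | Chebyshev polynomial of the second kind |

## 2 Class-specific spectral regression and its cost

Let $\widetilde K\in\mathbb R^{r\times n}$ be the reduced kernel matrix. A weights matrix $A\in\mathbb R^{r\times d}$ embeds the training samples as the rows of $\widetilde K^TA$. The corrected scatter matrices of Li and Wu (2022, Theorem 3.1) are given by

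$$
\mathbf y^TP_C\mathbf y=\sum_{i\ \rm client}(y_i-\bar y_C)^2,\qquad
\mathbf y^TP_I\mathbf y=\sum_{i\ \rm impostor}(y_i-\bar y_C)^2,
$$

where $\bar y_C$ is the client mean. Both forms ignore constants, so we work with centered embeddings, whose columns lie in $\mathcal V\subset\mathbf 1^\perp$.

For a $d$-dimensional subspace of $\mathcal V$ with orthonormal basis $Y$, the trace ratio is

$$
\mathscr T=\frac{\operatorname{tr}(Y^TP_IY)}{\operatorname{tr}(Y^TP_CY)}\in[0,\infty].
$$

Orthonormality means that the embedding is whitened. It prevents one good direction from being repeated $d$ times, and it is irrelevant when $d=1$.

A least-squares fit of a target $\mathbf t$, with an intercept, has centered fitted values $\Pi_{\mathcal V}\mathbf t$. The intercept will make no difference on our hard instances.

**Definition 2.1** A *solve* maps a target $\mathbf t$ to $\Pi_{\mathcal V}\mathbf t$. A *method with $q$ solves* knows the labels and $M$. It chooses at most $q$ targets, adaptively and possibly at random, and returns a $d$-dimensional subspace of the span of the fitted vectors. All other computation is free.

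Let $\mathcal C$ and $\mathcal I$ be the zero-sum vectors supported on the clients and on the impostors, respectively. Let $\mathbf c$ be a centered unit vector that is constant on each class. Splitting the impostor scatter at the impostor mean gives

$$
P_C=\Pi_{\mathcal C},\qquad P_I=\Pi_{\mathcal I}+\frac n{n_1}\mathbf c\mathbf c^T .
$$

Therefore

$$
P_I\succeq I-P_C\ \text{ on }\mathbf 1^\perp,\qquad P_I=I-P_C\ \text{ on }\mathcal C\oplus\mathcal I. \tag{1}
$$

The optimal targets of Li and Wu form the space $\mathcal Z=\mathcal I\oplus\operatorname{span}\{\mathbf c\}$.

We assume from now on that $N\le M<n_2$. Since $\dim(\mathcal V\cap\mathcal Z)\ge k$, the optimal trace ratio is infinite whenever $d\le k$.

## 3 A conservation law for adaptive solves

Fix an $M$-dimensional subspace $\mathcal I_0\subset\mathcal I$ and put $\mathcal E=\mathcal C\oplus\mathcal I_0$. Our hard instances lie in $\mathcal E$. In this section and in Sects. 4.1 and 4.2, identity operators and orthogonal complements refer to $\mathcal E$. We first recall the matrix angular central Gaussian distribution.

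**Lemma 3.1** (Chikuse, 1990) *Let $L$ be an invertible linear map between $D$-dimensional Euclidean spaces. If a random subspace $\mathcal S$ of fixed dimension has density proportional to $\det((L^TL)_{\mathcal S})^{-D/2}$ with respect to the uniform distribution, then $L\mathcal S$ is uniform.*

Let $1\le q<N$. A solve reveals a fitted vector in $\mathcal V$ and a residual in $\mathcal V^\perp$. Denote their spans after $j$ solves by $\mathcal Y_j$ and $\mathcal W_j$, and put $\mathcal U_j=(\mathcal Y_j\oplus\mathcal W_j)^\perp$.

Only the component of a new target in $\mathcal U_j$ has an unknown fit. We may therefore assume that the method makes exactly $q$ solves, and that target $j+1$ is a unit vector of $\mathcal U_j$. This can only enlarge the span of its fitted vectors. We also condition on its internal randomness.

The next lemma is the analogue for projectors of the Wishart posterior lemma of Braverman et al. (2020).

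**Lemma 3.2** *Let $\mathcal V$ be a uniform $M$-dimensional subspace of $\mathcal E$, and let $j\le q$. Almost surely $\dim\mathcal Y_j=\dim\mathcal W_j=j$. Given the first $j$ answers, $\mathcal V=\mathcal Y_j\oplus\mathcal V'$, where $\mathcal V'$ is a uniform $(M-j)$-dimensional subspace of $\mathcal U_j$.*

*Proof* Suppose that this holds for some $j<q$, and let $\mathbf t\in\mathcal U_j$ be the next target. Since $0<\dim\mathcal V'<\dim\mathcal U_j$, the answer $\mathbf y=\Pi_{\mathcal V'}\mathbf t$ and the residual $\mathbf t-\mathbf y$ are almost surely nonzero. Moreover, $\mathcal V'=\operatorname{span}\{\mathbf y\}\oplus\mathcal V''$ with $\mathcal V''\subset\mathcal U_{j+1}$.

The orthogonal maps of $\mathcal U_j$ that fix $\mathbf t$ preserve the law of $\mathcal V'$ and commute with the map $\mathcal V'\mapsto\mathbf y$. Hence the conditional law given $\mathbf y$ is invariant under those maps that also fix $\mathbf y$. These form the orthogonal group of $\mathcal U_{j+1}$, so $\mathcal V''$ is uniform. □

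We now tilt the uniform distribution. The exponent is chosen to match the dimension $D'$ that remains unexplored after the last solve.

**Theorem 3.3** *Let $\Omega$ be positive definite on $\mathcal E$, and let the $M$-dimensional subspace $\mathcal V\subset\mathcal E$ have density proportional to*

$$
\det(\Omega_{\mathcal V})^{-D'/2} \tag{2}
$$

*with respect to the uniform distribution. Put $\widetilde{\mathcal V}=\Omega^{1/2}\mathcal V$, $\widetilde{\mathcal Y}=\Omega^{1/2}\mathcal Y_q$ and $\widetilde{\mathcal W}=\Omega^{-1/2}\mathcal W_q$. Then every method, normalized as above, satisfies*

$$
\mathbb E\big(N'\,\Pi_{\widetilde{\mathcal Y}}-M'\,\Pi_{\widetilde{\mathcal W}}\big)=D'\,\mathbb E\,\Pi_{\widetilde{\mathcal V}}-M'I. \tag{3}
$$

*In particular, the left-hand side does not depend on the method.*

*Proof* Condition on all the answers. By Lemma 3.2 and Bayes' rule, $\mathcal V=\mathcal Y_q\oplus\mathcal V'$, where $\mathcal V'\subset\mathcal U_q$ has density proportional to (2).

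The spaces $\widetilde{\mathcal Y}$ and $\widetilde{\mathcal W}$ are orthogonal. Let $\widetilde{\mathcal U}$ be the complement of their sum, and define

$$
L\mathbf u=(I-\Pi_{\widetilde{\mathcal Y}})\,\Omega^{1/2}\mathbf u,\qquad \mathbf u\in\mathcal U_q .
$$

This map is injective and takes values in $\widetilde{\mathcal U}$. Both spaces have dimension $D'$, so it is invertible. Furthermore,

$$
\widetilde{\mathcal V}=\widetilde{\mathcal Y}\oplus L\mathcal V',\qquad
\det(\Omega_{\mathcal V})=\det(\Omega_{\mathcal Y_q})\det\big((L^TL)_{\mathcal V'}\big),
$$

where the second identity is the Schur complement formula for a Gram determinant.

The first factor is fixed by the answers. Lemma 3.1 thus shows that $L\mathcal V'$ is a uniform $M'$-dimensional subspace of $\widetilde{\mathcal U}$. Consequently,

$$
\mathbb E\big(\Pi_{\widetilde{\mathcal V}}\mid\text{answers}\big)
=\Pi_{\widetilde{\mathcal Y}}+\frac{M'}{D'}\big(I-\Pi_{\widetilde{\mathcal Y}}-\Pi_{\widetilde{\mathcal W}}\big).
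$$

Taking expectations gives (3). □

## 4 A lower bound on the number of solves

We apply Theorem 3.3 with $\Omega=I+(\omega-1)P_C$, where $\omega>1$. Define

$$
a=\operatorname{tr}\big((I-P_C)\Pi_{\widetilde{\mathcal Y}}\big),\qquad
b=\operatorname{tr}\big(P_C\Pi_{\widetilde{\mathcal W}}\big),\qquad
Q=N'\,\mathbb Ea+M'\,\mathbb Eb .
$$

All three quantities are nonnegative. By (3), $Q$ is the same for every method.

The number $a$ is a smoothed count of the good directions found. Indeed, let $\sigma_1,\dots,\sigma_d$ be the eigenvalues of the compression of $P_C$ to the output space, and let $\bar\sigma$ be their mean. By (1), $\mathscr T=(1-\bar\sigma)/\bar\sigma$. The output space lies in $\mathcal Y_q$, so convexity gives

$$
a\ \ge\ \sum_{i=1}^d\frac{1-\sigma_i}{1+(\omega-1)\sigma_i}\ \ge\ \frac{d}{1+\omega/\mathscr T}.
$$

Hence

$$
\mathbb E\,\frac1{1+\omega/\mathscr T}\le\frac{Q}{dN'}. \tag{4}
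$$

It remains to bound $Q$, which is a question about the distribution (2) alone.

### 4.1 Estimation of the conserved quantity

The proof integrates by parts in the eigenvalue density. This is the loop-equation device of random matrix theory; see Johansson (1998).

**Lemma 4.1** *For all real $\nu$ and $\mu$ with $1<\nu\le2q$ and $\mu\ge D'$,*

$$
Q\le\frac{q^2(\mu+\nu)}{(\nu-1)(\omega-1)}+\frac{\nu N'M'}{\mu}+\frac{\nu^2D'}{4\mu}+\frac\nu4. \tag{5}
$$

*Proof* First, we pass to eigenvalues. For uniform $\mathcal V$, the compression of $\Pi_{\mathcal V}$ to $\mathcal C$ has the matrix beta distribution with parameters $M/2$ and $N/2$. Its eigenvalues $s_1,\dots,s_N$ have density proportional to

$$
\prod_{i<j}|s_i-s_j|\prod_i s_i^{(k-1)/2}(1-s_i)^{-1/2}
$$

(Muirhead, 1982, Theorem 3.3.4). They are also the nonzero eigenvalues of $(P_C)_{\mathcal V}$, so $\det\Omega_{\mathcal V}=\prod_i(1+(\omega-1)s_i)$. Under (2), the variables $\tau_i=s_i/(1-s_i)$ therefore have density

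$$
\rho(\tau)\propto\prod_{i<j}|\tau_i-\tau_j|\prod_i\tau_i^{(k-1)/2}(1+\tau_i)^{-q}(1+\omega\tau_i)^{-D'/2}.
$$

Put $F(\lambda)=\sum_i\lambda\tau_i/(1+\lambda\tau_i)$. Then $\operatorname{tr}(P_C\Pi_{\widetilde{\mathcal V}})=F(\omega)$. Multiplying (3) by $P_C$ and taking traces yields

$$
D'\,\mathbb EF(\omega)=N'M'+qD'-Q. \tag{6}
$$

Second, we integrate by parts. For $\lambda\ge0$, put $g_i=(1+\lambda\tau_i)^{-1}$. As a function of $\tau_i$, the density is $O(\tau_i^{-1/2})$ at zero and $O(\tau_i^{-3/2})$ at infinity. Thus $\sum_i\int\partial_i(\tau_ig_i\rho)=0$. Notice that

$$
\partial_i(\tau_ig_i)=g_i^2,\qquad \frac{\tau_ig_i-\tau_jg_j}{\tau_i-\tau_j}=g_ig_j,
$$

and that $\sum_i g_i=N-F(\lambda)$ and $\sum_i(g_i-g_i^2)=\lambda F'(\lambda)$. Expanding the derivatives therefore gives

$$
\mathbb E\big[(N-F(\lambda))(M-F(\lambda))-\lambda F'(\lambda)\big]
=\mathbb E\sum_i\tau_ig_i\Big(\frac{2q}{1+\tau_i}+\frac{D'\omega}{1+\omega\tau_i}\Big). \tag{7}
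$$

At $\lambda=0$ this reads $NM=2q\,\mathbb EF(1)+D'\,\mathbb EF(\omega)$. Together with (6), it gives

$$
2q\,\mathbb EF(1)=q^2+Q. \tag{8}
$$

Now let $\lambda=1+x$ with $0<x<\omega-1$, and write

$$
f(x)=\mathbb EF(1+x)-q,\qquad z=\frac{x}{\omega-1-x}.
$$

By Jensen's inequality, the left-hand side of (7) is at least $N'M'-D'f+f^2-\lambda f'$. By partial fractions, (6) and (8), the right-hand side equals

$$
2q\,\frac{\mathbb E[F(\lambda)-F(1)]}{x}+D'\omega\,\frac{\mathbb E[F(\omega)-F(\lambda)]}{\omega-\lambda}
=\frac{q^2+2qf-Q}{x}+\frac{\omega\,(N'M'-D'f-Q)}{\omega-\lambda}.
$$

Multiplying by $x/\lambda$ and rearranging, we obtain

$$
Q\le(1+z)Q\le\frac{q^2+2qf-xf^2}{1+x}+xf'+z(N'M'-D'f). \tag{9}
$$

Third, we eliminate the unknown function $f$. Let $\langle\cdot\rangle_\nu$ denote the average over $0<x<\omega-1$ with density proportional to $x^{\nu-1}(\omega-1-x)^\mu$. Since $f$ is bounded, integration by parts gives

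$$
\langle xf'\rangle_\nu=-\langle(\nu-\mu z)f\rangle_\nu .
$$

Put $\zeta=(\mu-D')z$ and $c=\nu-\zeta$. For every real value of $f$, completing the square shows that

$$
\frac{q^2+2qf-xf^2}{1+x}-cf\le\frac{(q-c/2)^2}{x}+\frac{c^2}4 .
$$

Averaging (9) thus yields

$$
Q\le\Big\langle\frac{(q-c/2)^2}{x}\Big\rangle_\nu+\frac{\langle c^2\rangle_\nu}4+N'M'\langle z\rangle_\nu. \tag{10}
$$

Finally, we evaluate the beta integrals. Let $\theta=1-D'/\mu\in[0,1)$. Since $D'\ge2$, we have

$$
\langle z\rangle_\nu=\frac\nu\mu,\quad
\langle\zeta\rangle_\nu=\nu\theta,\quad
\langle\zeta^2\rangle_\nu\le\nu(\nu+1)\theta,\quad
\Big\langle\frac1x\Big\rangle_\nu=\frac{\mu+\nu}{(\nu-1)(\omega-1)} .
$$

The first three relations hold for every positive value of the parameter $\nu$. They give $\langle c^2\rangle_\nu\le\nu+\nu^2D'/\mu$.

The first term of (10) equals $\langle1/x\rangle_\nu\,\langle(q-\nu/2+\zeta/2)^2\rangle_{\nu-1}$. As $q\ge\nu/2$, its second factor is at most

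$$
\Big(q-\frac\nu2\Big)^2+\Big(q-\frac\nu2\Big)(\nu-1)+\frac{\nu(\nu-1)}4=q^2-q+\frac\nu4\le q^2 .
$$

Substitution into (10) proves (5). □

### 4.2 The main theorem

**Theorem 4.2** *Let $N\le M<n_2$, $1\le d\le q\le N-d$ and $J>1$. Draw $\mathcal V$ from (2) with $\Omega=I+(J-1)P_C$. Then every method with $q$ solves satisfies*

$$
\mathbb P\{\mathscr T\ge J\}\le\frac{9q}{d}\sqrt{\frac{M-q}{(N-q)J}}+\frac1{N-q}. \tag{11}
$$

*Proof* Put $\eta=(q/d)\sqrt{M'/(N'J)}$. We may assume that $\eta\le1/9$. Since $q\ge d$ and $M'\ge N'$, we have $1/J\le\eta^2$.

Apply Lemma 4.1 with $\omega=J$, $\nu=d+1$ and $\mu=2M'/\eta$. Using $\nu\le2d\le2N'\le2M'$ and $D'\le2M'$, we get

$$
\frac Q{dN'}\le\frac{\eta^2(2/\eta+2)}{1-\eta^2}+\eta+\eta+\frac1{2N'}\le\frac92\eta+\frac1{2N'} .
$$

By (4), $\mathbb P\{\mathscr T\ge J\}\le2Q/(dN')$, and (11) follows. □

The theorem also bounds ordinary matrix–vector algorithms, even when half of the eigenvalues are promised to be zero.

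**Corollary 4.3** *Let $M\ge16$ be even, $d\le M/8$ and $0<\varepsilon\le1/3$. Suppose that, for every $M\times M$ matrix $0\preceq B\preceq I$ of rank $M/2$, an algorithm uses $q_0$ products with $B$ and returns an orthonormal $Z\in\mathbb R^{M\times d}$ with $\operatorname{tr}(Z^TBZ)\le\varepsilon d$ with probability at least $2/3$. Then*

$$
q_0+d\ge\min\Big\{\frac M4,\ \frac d{54\sqrt\varepsilon}\Big\}.
$$

*Proof* Let $N=M/2$ and $q=q_0+d$, and suppose that $q\le N/2$. Take $\mathcal V$ as in Theorem 4.2 with $J=(1-\varepsilon)/\varepsilon$, and put $B=(I-\Pi_{\mathcal V})_{\mathcal I_0}$. Almost surely $B$ has rank $N$ and $B\prec I$. Each product with $B$ costs one solve.

Use $d$ more solves to form $Y=\Pi_{\mathcal V}Z$, and let $G=Y^TY=Z^T(I-B)Z$. Then

$$
Y^T(I-P_C)Y=Z^T(I-B)^2Z\succeq G^2 .
$$

On success, the compression of $I-P_C$ to the span of $Y$ therefore has trace at least $\operatorname{tr}G\ge(1-\varepsilon)d$, so $\mathscr T\ge J$. Now (11) gives $2/3\le9(q/d)\sqrt{6\varepsilon}+1/4$, which implies the claim. □

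### 4.3 Realization by Gaussian kernels

The hard subspaces occur for data normalized as in Li and Wu (2022). On these data, access to the weights or to products with the kernel matrix gives no advantage.

**Proposition 4.4** *Let $\mathcal V\subset\mathbf 1^\perp$ be a random $M$-dimensional subspace, with $n\ge4$. There are random unit training vectors with mean distance $1$, and $r=M+1$ unit reference vectors, whose Gaussian kernel matrix with bandwidth $1$ satisfies*

$$
\operatorname{range}(\widetilde K^T)=\mathcal V\oplus\operatorname{span}\{\mathbf 1\}.
$$

*Any adaptive sequence of products of vectors with $\widetilde K$, $\widetilde K^T$ and $(\widetilde K^T)^\dagger$ can be simulated in distribution with one solve per product.*

*Proof* Let $H\in\mathbb R^{n\times r}$ be a uniformly random isometry from $\mathbf 1_r^\perp$ onto $\mathcal V$, extended by $H\mathbf 1_r=0$. In $\mathbb R^{n+r+1}$, take $\mathbf e_1,\dots,\mathbf e_r$ as reference vectors.

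Fix a small $\delta>0$ depending only on $r$. Give $\mathbf x_i$ the first $r$ coordinates $\ln(1+\delta H_{ij})$. Complete it to a unit vector by a positive multiple of $\cos\alpha\,\mathbf e_{n+r+1}+\sin\alpha\,\mathbf e_{r+i}$. The mean distance is below $1$ at $\alpha=0$ and above $1$ at $\alpha=\pi/2$, so some $\alpha$ makes it equal to $1$.

For unit vectors the kernel is $\exp(\mathbf x^T\mathbf z-1)$. Hence

$$
\widetilde K^T=e^{-1}(\mathbf 1_n\mathbf 1_r^T+\delta H),
$$

which has the stated range.

The three products reduce to applying $H$ or $H^T=H^T\Pi_{\mathcal V}$. We generate $H$ only as it is needed. A new direction of $\mathcal V$ receives a uniform unused direction of $\mathbf 1_r^\perp$ as its preimage. A new direction of $\mathbf 1_r^\perp$ receives a uniform unused direction of $\mathcal V$ as its image, obtained by orthogonalizing the fit of a Gaussian target. Either step costs one solve. □

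**Remark 1** Theorem 4.2 thus covers methods that access $\widetilde K$ only through these products and output an arbitrary weights matrix $A$. One takes $q$ to be the number of products plus $d$. Reading one row or one column of $\widetilde K$ counts as one product.

## 5 Methods that attain the lower bound

The following method starts from targets in $\mathcal Z$. It then repeatedly reflects the client entries about their mean and fits again. This is a Chebyshev iteration from a random start, an idea familiar from eigenvalue computation (Kuczyński & Woźniakowski, 1992).

> **Algorithm 1** Class-specific spectral regression with reflected targets
>
> **Input:** The labels, the dimension $d$ and the number of batches $p$.
> **Output:** A $d$-dimensional subspace of $\mathcal V$.
>
> 1. Draw a standard Gaussian $G\in\mathbb R^{n\times d}$. Set $Y_0=0$ and $Y_1=\Pi_{\mathcal V}\Pi_{\mathcal Z}G$.
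> 2. For $j=1,\dots,p-1$, set $Y_{j+1}=2\Pi_{\mathcal V}(I-2P_C)Y_j-Y_{j-1}$.
> 3. Return the span of $Y_p$.

For budgets close to $N$ we need a sharper polynomial. Its construction combines the Fejér kernel with the standard removal of large eigenvalues (Axelsson & Lindskog, 1986).

**Lemma 5.1** *Let $0\le s_1\le\dots\le s_N\le1$ and $1\le q\le N$. There is a polynomial $f$ of degree less than $q$ with $f(0)=1$ and*

$$
\sum_{i=1}^Ns_if(s_i)^2\le\frac{N-q+2}{q^2}.
$$

*Proof* Let $h=\min_{1\le j\le q}s_{N'+j}/j^2\le q^{-2}$, and let $m$ be the largest minimizing index. Put

$$
f(s)=g(s)\prod_{i>N'+m}(1-s/s_i).
$$

If $h=0$, take $g=1$, and the sum vanishes. Otherwise define the polynomial $g$ of degree $m-1$ by

$$
g(hm^2\sin^2\theta)=\frac{\sin^2m\theta}{m^2\sin^2\theta}.
$$

Then $0\le f(s)\le\min\{1,h/s\}$ on $[0,s_{N'+m}]$. Each of the first $N'$ terms of the sum is at most $h$. For $j\le m$, term $N'+j$ is at most $h^2/s_{N'+j}\le h/j^2$. The remaining terms vanish, so the sum is at most $h(N'+2)$. □

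**Theorem 5.2** *Let $k\ge d+2$. For every $M$-dimensional $\mathcal V\subset\mathbf 1^\perp$, the following hold.*

1. *Algorithm 1 uses $pd$ solves and satisfies $\mathbb E(1/\mathscr T)\le\dfrac{N}{4p^2(k-d-1)}$.*
2. *If $d=1$ and $q\le N$, the best vector in the span of $Y_1,\dots,Y_q$ satisfies $\mathbb E(1/\mathscr T)\le\dfrac{N-q+2}{q^2(k-2)}$.*
3. *With $N+d$ solves one obtains $\mathscr T=\infty$ almost surely.*

*Proof* Let $S=(P_C)_{\mathcal V}$. Its eigenvalues are $s_1,\dots,s_N\in[0,1]$ and $k$ further zeros. In an eigenbasis of $S$, the rows of $Y_1$ are $\sqrt{1-s_i}\,\mathbf g_i^T$, with independent standard Gaussian $\mathbf g_i\in\mathbb R^d$. Let $G_0$ collect the $k$ rows belonging to the further zeros.

For $Y=f(S)Y_1$ with $f(0)=1$, we have

$$
Y^TP_CY=\sum_{i=1}^Ns_i(1-s_i)f(s_i)^2\,\mathbf g_i\mathbf g_i^T,\qquad
Y^T(I-P_C)Y\succeq G_0^TG_0 .
$$

By (1) and the convexity of $\sigma/(1-\sigma)$, the span of $Y$ satisfies

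$$
\frac1{\mathscr T}\le\frac1d\operatorname{tr}\big[(Y^T(I-P_C)Y)^{-1}Y^TP_CY\big].
$$

The inverse Wishart mean is $\mathbb E(G_0^TG_0)^{-1}=I/(k-d-1)$. By independence,

$$
\mathbb E\frac1{\mathscr T}\le\frac1{k-d-1}\sum_{i=1}^Ns_i(1-s_i)f(s_i)^2. \tag{12}
$$

Algorithm 1 corresponds to $f(s)=U_{p-1}(1-2s)/p$. At $s=\sin^2\theta$ the summand in (12) is $\sin^2(2p\theta)/(4p^2)$, which proves the first claim. Lemma 5.1 proves the second.

For the third, fit a basis of $\mathcal C$. The orthogonal complement of these fits within $\mathcal V$ is $\ker S$. Projecting $Y_1$ onto it gives $d$ independent vectors with no client scatter. □

**Corollary 5.3** *Let $n_2>M\ge2N\ge16$ and $d\le N/4$. Require success with probability at least $2/3$ for every $\mathcal V$.*

1. *For $J\ge M/N$, the least number $q^*$ of solves that reaches $\mathscr T\ge J$ satisfies*

$$
\min\Big\{\frac N2,\ \frac d{31}\sqrt{\frac{JN}M}\Big\}\le q^*\le\min\Big\{N+d,\ 3d\sqrt{\frac{JN}M}\Big\}.
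$$

2. *For $d=1$ and $1\le q\le N-4$, the supremum $J^*$ of the ratios reachable with $q$ solves satisfies*

$$
\frac{q^2M}{12(N-q)}\le J^*\le\frac{467\,q^2M}{N-q}.
$$

*Proof* If $q\le N/2$ solves suffice, then (11) gives $2/3\le9(q/d)\sqrt{2M/(NJ)}+1/4$. This is the lower bound on $q^*$. Since $k-d-1\ge M/4$, Theorem 5.2 and Markov's inequality give the upper bound, with $p=\lceil\sqrt{3JN/M}\,\rceil$.

In the second part, (11) gives $J^*\le(108/5)^2q^2M/N'$. The other inequality follows from Theorem 5.2 and Markov's inequality, because $k-2\ge3M/8$ and $N'+2\le3N'/2$. □

**Remark 2** The constants are much closer in the limit. Suppose that $q=pd\to\infty$, $q=o(N)$ and $N=o(M)$. In Lemma 4.1, take $\nu=q+1$, $\mu=4\nu M'/d$ and $\omega-1=16p^2M'/N'$. Then $Q/(dN')\le1/2+o(1)$. By (4) and Jensen's inequality, every method has

$$
\mathbb E(1/\mathscr T)\ge(1-o(1))\frac{N}{16p^2M}
$$

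on this distribution. The worst-case value for Algorithm 1 is within a factor $4+o(1)$ of this.

## 6 Multiple right-hand sides and label-only targets

A method works in $p$ *batches* if each target depends only on answers from earlier batches. Targets built from the labels form a single batch. Define

$$
\Gamma_p(\gamma)=\Big[\sinh\Big(\frac{\operatorname{arcsinh}\gamma}{2p}\Big)\Big]^{-2}.
$$

The first part of the next theorem adapts the block Krylov reduction of Chewi et al. (2023), with Chebyshev nodes as in Nemirovsky (1992) and Bakshi and Narayanan (2023).

**Theorem 6.1** *Let $N<M<n_2$, $u>0$ and $\beta=\sqrt{2q}+u$.*

1. *If $\sqrt N>(\beta+1)\sqrt p$, there is a random $\mathcal V\subset\mathcal E$ on which every method with $q$ solves in $p$ batches satisfies*

$$
\mathscr T\le\Gamma_p\Big(\frac{\sqrt N-(\beta+1)\sqrt p}{\sqrt k+\beta}\Big)
$$

*with probability at least $1-(p+1)e^{-u^2/2}$.*

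2. *If $q\ge pd$ and $\sqrt k>\beta$, there is a method with $p$ batches of $d$ targets that, for every $\mathcal V$, satisfies*

$$
\mathscr T\ge\Gamma_p\Big(\frac{\sqrt N+\beta}{\sqrt k-\beta}\Big)
$$

*with probability at least $1-2e^{-u^2/2}$.*

*Proof* For a standard Gaussian $m\times l$ matrix, each of the bounds $\sigma_{\max}\le\sqrt m+\sqrt l+u$ and $\sigma_{\min}\ge\sqrt m-\sqrt l-u$ fails with probability at most $e^{-u^2/2}$ (Davidson & Szarek, 2001, Theorem II.13).

In either part, let $\gamma$ be the argument of $\Gamma_p$, and define $\xi\in(0,1)$ by $\xi/(1-\xi)=\Gamma_p(\gamma)$. The polynomial $h(x)=(2/\xi)U_{p-1}(2x/\xi-1)$ satisfies

$$
\sqrt{x(\xi-x)}\,h(x)=\sin2p\psi\ \text{ at }x=\xi\cos^2\psi,\qquad \sqrt{1-\xi}\,h(1)=\gamma, \tag{13}
$$

where $0\le\psi\le\pi/2$. Put $X=(I-P_C)_{\mathcal V}$.

First, we prove the second part. Return the span of $Y=h(X)Y_1$, which takes $p$ batches. By (13), $x(x-\xi)h(x)^2\ge-1$ on $[0,1]$. In the notation of Theorem 5.2,

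$$
Y^T(X-\xi I)Y\succeq\gamma^2G_0^TG_0-\sum_{i=1}^N\mathbf g_i\mathbf g_i^T .
$$

The right-hand side is positive semidefinite with the stated probability. Then (1) gives $\mathscr T\ge\xi/(1-\xi)$.

Second, we construct the hard instance. Take the nodes $x_j=\xi\cos^2((2j-1)\pi/(4p))$ for $j=1,\dots,p$, with Lagrange polynomials $\ell_j$. Both $\ell_j(1)$ and $h(x_j)$ have sign $(-1)^{j-1}$. Hence the weights $w_j=\ell_j(1)h(x_j)/h(1)$ are positive and sum to one.

Every vector-valued polynomial $\mathbf f$ of degree less than $p$ satisfies $\mathbf f(1)/h(1)=\sum_jw_j\mathbf f(x_j)/h(x_j)$. Convexity and (13) give

$$
(1-\xi)\|\mathbf f(1)\|^2\le\gamma^2\sum_jw_jx_j(\xi-x_j)\|\mathbf f(x_j)\|^2. \tag{14}
$$

Let $R=\sqrt N-(\beta+1)\sqrt p$. By the triangle inequality, $\sum_j(R\sqrt{w_j}+\beta+1)^2\le N$. We can therefore choose integers $m_j\ge(R\sqrt{w_j}+\beta)^2$ with sum $N$.

Take orthonormal bases $\mathbf c_i$ of $\mathcal C$ and $\mathbf u_i$ of $\mathcal I_0$. Let $\mathcal V_0$ be spanned by $\mathbf u_{N+1},\dots,\mathbf u_M$ and the vectors $\sqrt{x_j}\,\mathbf u_i+\sqrt{1-x_j}\,\mathbf c_i$ for $i\le N$, where node $x_j$ is used $m_j$ times. Put $\mathcal V=O\mathcal V_0$, where $O$ applies independent uniform orthogonal maps to $\mathcal C$ and $\mathcal I_0$.

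Third, we describe the fitted vectors by generating $O$ only as it is needed. In each batch, first apply $O^{-1}$ to all targets. A new direction in $\mathcal I_0$ or $\mathcal C$ is sent to a uniform unused direction, obtained by orthogonalizing a fresh Gaussian vector in that space. This uses at most $q$ Gaussian vectors per space in total. Then project onto $\mathcal V_0$, and extend $O$ at random to the two components of each result.

Let $X_0=(I-P_C)_{\mathcal V_0}$. The two components of a vector $\mathbf y\in\mathcal V_0$ project onto $\mathcal V_0$ as $X_0\mathbf y$ and $\mathbf y-X_0\mathbf y$. By induction over the batches, $O^{-1}$ maps all fitted vectors into the block Krylov space of $X_0$ of degree less than $p$, started from the projections of the Gaussian vectors.

A vector $\mathbf y$ in this space has the components

$$
\mathbf y_0=G_0\mathbf f(1),\qquad
\mathbf y_j=G_j\begin{pmatrix}\sqrt{x_j}\,\mathbf f(x_j)\\ \sqrt{1-x_j}\,\widetilde{\mathbf f}(x_j)\end{pmatrix}
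$$

in the eigenspaces of $X_0$ for $1$ and $x_j$. Here $\mathbf f$ and $\widetilde{\mathbf f}$ are $\mathbb R^q$-valued polynomials of degree less than $p$. The matrices $G_0\in\mathbb R^{k\times q}$ and $G_j\in\mathbb R^{m_j\times2q}$ are standard Gaussian.

Finally, with the stated probability, $\|G_0\|_2\le\sqrt k+\beta$ and $\sigma_{\min}(G_j)\ge R\sqrt{w_j}$ for all $j$. On this event, (14) gives

$$
(1-\xi)\|\mathbf y_0\|^2\le\sum_j(\xi-x_j)\|\mathbf y_j\|^2
$$

for all such $\mathbf y$ simultaneously. Thus $\mathbf y^TX_0\mathbf y\le\xi\|\mathbf y\|^2$. Since $O$ commutes with $P_C$, we conclude from (1) that $\mathscr T\le\xi/(1-\xi)$. □

**Remark 3** Suppose that $q\ge pd$, $pq=o(N)$ and $q=o(k)$. Let $u^2-2\ln(p+1)$ tend to infinity slowly. Both arguments of $\Gamma_p$ are then $(1+o(1))\sqrt{N/k}$. Since $|d\ln\Gamma_p/d\ln\gamma|\le2$, the best worst-case ratio is

$$
(1+o(1))\,\Gamma_p\big(\sqrt{N/k}\big).
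$$

For label-only targets, the main term is

$$
\Gamma_1\big(\sqrt{N/k}\big)=\frac{2\big(k+\sqrt{kM}\big)}{N}<\frac{4M}N .
$$

It is attained by $d$ Gaussian targets from the space $\mathcal Z$ of Li and Wu. In this regime, neither different label-only targets nor additional right-hand sides improve the leading term.

## 7 Concluding remarks

In the regime of Remark 3, the closed-form targets of Li and Wu, drawn at random, are asymptotically the best that the labels alone can supply. Their worst-case trace ratio is nevertheless at most about $4M/N$, while the optimum is infinite. Under the assumptions of Corollary 5.3, adaptive targets gain a factor of order $(q/d)^2$ for $q\le N/2$, and an exact solution needs $\Theta(N)$ solves.

These statements concern the training criterion and count vector operations. They do not bound test error or arithmetic cost. Three cases remain open: the tight order for all budgets when $M-N=o(N)$, the behavior near $q=N$ for $d>1$, and reference vectors restricted to the training set.
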